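# A Gauss–Markov Theorem for Multi-Platform Multivariate Regression with Unknown High-Dimensional Error Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the same $n$ objects are measured on $k$ platforms with $m$ responses each, the errors are correlated across platforms. If $km$ is comparable to $n$ or larger, their covariance matrix may be impossible to estimate, and composite likelihood methods ignore its cross-platform part. In this paper, we determine how much any method can gain by using that part. We prove a complete class theorem for arbitrary designs, group-sparse coefficients, and Gaussian errors with a bounded condition number. Up to a vanishing error, the best attainable prediction risks are those of generalized least squares with weights learned from $(1+o(1))n$ independent error vectors. This holds simultaneously for all such covariance matrices, and hence under any structural assumption on them. The main tool is a dimension-free inequality which implies that the predictive score is nearly linear under every prior on the covariance. We then characterize when the known-covariance risk is attainable. For covariance matrices with generic eigenvectors, we obtain the exact optimal risk as a function of the spectrum and of $km/n$.

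**Keywords:** multi-platform; seemingly unrelated regressions; group sparsity; complete class; data integration

## 1. Introduction

Many studies send one set of objects to several platforms, each of which records its own predictors and responses. The resulting regressions share their relevant predictors. They also have correlated errors, since the objects are the same. Either link could improve estimation.

The data integration literature has concentrated on the first link. Ref. [1] selected a common support by a pseudolikelihood criterion, and Ref. [2] developed a Bayesian composite likelihood criterion. Ref. [3] obtained minimax rates for the group Lasso with independent errors. Qin, Zhang, Gao and Wu [4], whose model is our starting point, allowed multivariate responses. They noted that the errors have unknown correlations within and across platforms, but retained only the former in their likelihood. Their bounds treat the within-platform covariances as given and leave open what is lost by dropping the rest.

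The second link is the subject of seemingly unrelated regressions. With a known covariance, generalized least squares (GLS) is optimal [5]. With a fixed number of equations, the feasible version of Zellner [6] is asymptotically as good. Nonlinear Gauss–Markov theorems [7] bound the risk of feasible estimators below by the known-covariance risk. In higher dimensions, Refs. [8,9] obtained rates for alternating estimation when the sample covariance is accurate. Refs. [10–12] constructed feasible GLS estimators under sparsity or factor structure. Without such structure, nonlinear shrinkage [13–16] is optimal among rotation-equivariant estimators of the covariance itself.

To our knowledge, the best regression risk has not been identified when the covariance cannot be estimated. It is not even clear that GLS is then the right form of estimator. Averaging over the unknown covariance makes the errors non-Gaussian, and nonlinear estimators usually beat GLS for non-Gaussian errors. We prove that they give no first-order gain here, whatever is assumed about the covariance beyond a bounded condition number (Theorem 1). This reduces the regression problem to a problem about pure noise. The reduction gives a condition for attaining the known-covariance risk, which is also necessary when the designs are weakly aligned (Theorem 2). It also gives the exact cost of the composite likelihood for generic eigenvectors (Theorem 3).

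Section 2 describes the model and the estimator, and Section 3 states the theorems. Section 4 works out two examples, and Section 5 discusses limitations. The proofs are in Appendix A.

## 2. Methodology

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Put $q=km$, and let $\|A\|_\circ=q^{-1/2}\|A\|_F$ for a $q\times q$ matrix $A$. For a known constant $\kappa\ge1$, define the sets of symmetric $q\times q$ matrices
$$\mathcal K=\{\Sigma: I\preceq\Sigma\preceq\kappa I\},\qquad \mathcal W=\{\Sigma^{-1}:\Sigma\in\mathcal K\}.$$
All estimators may be randomized.

### 2.1. Model Setup

As in [4], platform $i$ provides
$$Y_i=X_iB_i+E_i,\qquad i=1,\dots,k,\tag{1}$$
with a fixed design $X_i\in\mathbb R^{n\times p}$ and coefficients $B_i\in\mathbb R^{p\times m}$. Placing the platforms side by side gives $Y=M+E\in\mathbb R^{n\times q}$. The rows of $E$, called *error vectors*, are independent $N_q(0,\Sigma)$. The unknown matrix $\Sigma$ contains all within-platform and cross-platform covariances.

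A *support* is a subset of $\{1,\dots,p\}$ of a given size $s\ge1$. The rows of every $B_i$ vanish outside one unknown support $S$, and the other entries are arbitrary. The risk of an estimator $\hat B$ is
$$R(\hat B;S,\Sigma)=\sup_{B\text{ supported in }S}\ \frac1{sq}\,\mathbb E\sum_{i=1}^k\|X_i(\hat B_i-B_i)\|_F^2.\tag{2}$$

### 2.2. Parameter Estimation

If column $a$ of $Y$ belongs to platform $i$, let $U_a$ be an orthonormal basis of the column space of $X_{i,S}$. We use the same basis throughout a platform. The possible means form the space $L_S$ of matrices whose $a$th column lies in the span of $U_a$ for every $a$.

Let $G$ be the block matrix with blocks $G_{ac}=U_a^\top U_c$. For a $q\times q$ matrix $W$, let $G\circ W$ have blocks $W_{ac}G_{ac}$. The GLS estimator with weight $W\in\mathcal W$ minimizes $\|(Y-M')W^{1/2}\|_F$ over $M'\in L_S$. Its risk is
$$r_S(W,\Sigma)=\frac1{sq}\operatorname{tr}\big[(G\circ W)^{-2}\,\big(G\circ (W\Sigma W)\big)\big].\tag{3}$$
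By the Gauss–Markov theorem, this is smallest at $W=\Sigma^{-1}$, where it equals
$$r_S^*(\Sigma)=\frac1{sq}\operatorname{tr}(G\circ\Sigma^{-1})^{-1}.\tag{4}$$
A marginal composite likelihood uses a weight that is block diagonal by platform. On a given support, every such weight yields ordinary least squares. Any gain in (3) must therefore come from the cross-platform blocks.

A *weight rule of size $N$* is a randomized function $\hat W$ of $N$ independent error vectors, with values in $\mathcal W$. Its risk is
$$\rho_S(\hat W,\Sigma)=\mathbb E_\Sigma\, r_S(\hat W,\Sigma).\tag{5}$$
This is the risk of a statistician who knows $S$ and has a separate sample of pure noise. Neither is available in model (1).

### 2.3. Algorithm

Define
$$\Lambda=\log\binom ps,\qquad \theta=\frac{s+\Lambda+\log k}{n}+\frac{\Lambda}{sq},$$
$$\varepsilon=\theta^{1/6},\qquad b=\lceil n\theta^{1/3}\rceil,\qquad N_\pm=\lfloor(1\pm\varepsilon)n\rfloor.$$
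For each support $T$, let $\mathcal A_T$ be a nonempty collection of at most $n$ weight rules of size $N_-$. The following procedure turns these rules into an estimator for model (1).

**Step 1:** Rotate the rows of the data by the orthogonal matrix of Lemma A1. Form blocks $O_tY$ of $b$ rows, $t=0,\dots,g$, where $g=\lfloor n/b\rfloor-1$.

**Step 2:** For each support $T$, compute $\hat M_T\in L_T$ as follows.

*Substep 2.1:* In each block $t\ge1$, compute the least squares residuals on $T$. Multiply the whole residual block by an independent random sign.

*Substep 2.2:* For each $t\ge1$, compute a weight $W_t$ from the signed residuals of the other $g-1$ blocks. In $g-2$ of them, repeatedly fill in the removed components at random and apply the rules in $\mathcal A_T$. Use the remaining block to choose among the outputs, with loss $r_T$. Lemma A2 gives the details.

*Substep 2.3:* Minimize $\|O_t(Y-M')W_t^{1/2}\|_F$ over $M'\in L_T$. Let $\hat M_T$ be the average of the $g$ minimizers.

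**Step 3:** Choose $\hat T$ to minimize $\|O_0(Y-\hat M_T)\|_F$. Return coefficients supported in $\hat T$ whose fitted mean is $\hat M_{\hat T}$.

Cross-fitting goes back to [17], and the use of sign symmetry for feasible GLS to [18]. The random completion allows arbitrary rules, including discontinuous ones.

## 3. Theoretical Property

We use three assumptions. The third is needed only where it is explicitly mentioned.

**Assumption 1.** *The error covariance belongs to $\mathcal K$.*

**Assumption 2.** *The dimensions satisfy $\theta\to0$.*

**Assumption 3.** *The number $m$ is fixed, each $X_{i,S}$ has rank $s$, and $s^{-1}\|U_a^\top U_c\|_F^2\to0$ uniformly over columns $a,c$ from different platforms.*

Assumption 2 holds if $s\log(ep/s)+\log k=o(n)$ and $\log(ep/s)=o(km)$. A known support corresponds to $p=s$, and then only $s+\log k=o(n)$ is required. In particular, $q$ may be much larger than $n$. Assumption 3 says that the designs are weakly aligned. For fixed $m$, it holds with high probability for independent standard Gaussian designs under Assumption 2.

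**Theorem 1.** *Under Assumptions 1 and 2, the following statements hold for arbitrary designs. The $o(1)$ terms depend only on $\theta$ and $\kappa$.*

*(a) For every estimator $\hat B$ and support $S$, there is a weight rule $\hat W$ of size $N_+$ such that*
$$\rho_S(\hat W,\Sigma)\le R(\hat B;S,\Sigma)+o(1)\quad\text{for all }\Sigma\in\mathcal K.\tag{6}$$

*(b) For any collections $\mathcal A_T$, the estimator of Section 2.3 satisfies*
$$R(\hat B;S,\Sigma)\le\min_{\hat W\in\mathcal A_S}\rho_S(\hat W,\Sigma)+o(1)\quad\text{for all }S\text{ and all }\Sigma\in\mathcal K.\tag{7}$$

Part (a) covers penalized likelihood, iterative, Bayesian and all other estimators. It compares risks at every $\Sigma$, whether or not $\Sigma$ can be estimated. For any class $\mathcal C\subseteq\mathcal K$, put $V_N=\max_S\inf_{\hat W}\sup_{\Sigma\in\mathcal C}\rho_S(\hat W,\Sigma)$, where the rules have size $N$. The two parts give
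$$V_{N_+}-o(1)\le\inf_{\hat B}\max_S\sup_{\Sigma\in\mathcal C}R(\hat B;S,\Sigma)\le V_{N_-}+o(1).\tag{8}$$

The next result determines when ignorance of $\Sigma$ costs nothing.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal C\subseteq\mathcal K$.*

*(a) Suppose that an estimator $\hat\Sigma$ based on $N_-$ error vectors satisfies*
$$\sup_{\Sigma\in\mathcal C}\mathbb E\|\hat\Sigma-\Sigma\|_F^2=o(q).\tag{9}$$
*Then some $\hat B$ has $R(\hat B;S,\Sigma)\le r_S^*(\Sigma)+o(1)$ uniformly in $S$ and $\Sigma\in\mathcal C$. Such a $\hat\Sigma$ exists if, for each fixed $\eta>0$, the class $\mathcal C$ has an $\eta$-net for $\|\cdot\|_\circ$ of cardinality $e^{o(nq)}$.*

*(b) Conversely, suppose that this risk bound holds uniformly on $\mathcal C$ for a support satisfying Assumption 3. Then (9) holds for an estimator based on $(1+o(1))n$ error vectors.*

We next compute the optimal risk when nothing is known about the eigenvectors. Let $\Sigma=QDQ^\top$, where $Q$ is a Haar orthogonal matrix. The matrix $D\in\mathcal K$ is diagonal and nonrandom, and its spectral distribution tends to a law $H$. Suppose that $q\to\infty$ and $q/n\to\gamma\in[0,\infty]$, with $\gamma\ne1$.

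For $0<\gamma<\infty$, let $F$ be the limiting spectral law of the sample covariance. Its Stieltjes transform solves $w(z)=\int\{t(1-\gamma-\gamma zw(z))-z\}^{-1}dH(t)$. Let $\underline w(z)=\gamma w(z)+(\gamma-1)/z$. In terms of their boundary values, the shrinkage function of Ledoit and Péché [13] is
$$\delta(l)=\frac{l}{|1-\gamma-\gamma l\,w(l)|^2}\quad(l>0),\qquad \delta(0)=\frac1{(\gamma-1)\underline w(0)}\quad(\gamma>1).\tag{10}$$
Let $H_\gamma$ be the law of $\delta(l)$ when $l\sim F$. Put $H_0=H$, and let $H_\infty$ be the point mass at the mean of $H$. Take diagonal matrices $D_\gamma\in\mathcal K$ whose spectral distributions tend to $H_\gamma$, and set
$$v_S=\mathbb E_Q\,r_S^*(QD_\gamma Q^\top).$$

**Theorem 3.** *In this setting, under Assumption 2, the following statements hold.*

*(a) Every estimator has $\mathbb E_QR(\hat B;S,\Sigma)\ge v_S-o(1)$, even if it knows $S$ and $D$.*

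*(b) One estimator, which knows neither $S$ nor $H$, has $\mathbb E_QR(\hat B;S,\Sigma)\le v_S+o(1)$ for all $S$. If $S$ is known, this bound is attained in polynomial time.*

*(c) Under Assumption 3,*
$$v_S\longrightarrow v(\gamma,H):=\Big(\int t^{-1}\,dH_\gamma(t)\Big)^{-1}.\tag{11}$$

Thus an unknown covariance with spectrum $H$ is equivalent to a known covariance with the shrunken spectrum $H_\gamma$. At $\gamma=0$, the value (11) is the harmonic mean of $H$, which is the known-covariance risk. At $\gamma=\infty$, it is the arithmetic mean, which is the risk of the composite likelihood on the true support. In that regime, no estimator gains from the cross-platform correlation.

## 4. Examples

Suppose first that $\Sigma^{-1}$ has at most $d_0\ge1$ nonzero entries per row on average. Counting sparsity patterns gives nets of logarithmic size $O(d_0q\log(eq))$ at each fixed radius. By Theorem 2, the known-covariance risk is attainable whenever $d_0\log(eq)=o(n)$. The graphical Lasso analysis in [10] requires an incoherence condition and at least $n\gtrsim d_0^2\log q$. That analysis concerns a tractable estimator and also gives limit laws for contrasts, which we do not.

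For a dense example, let $H$ be the law of $1/t$, where $t$ has the Marchenko–Pastur law with ratio $\beta\in(0,1)$. After a change of scale, this spectrum fits Assumption 1. It is the limiting spectrum when $\Sigma^{-1}$ is Wishart with mean $I$ and $\nu\sim q/\beta$ degrees of freedom. Let $\bar\Sigma$ be the sample covariance of $n$ error vectors. Conjugacy gives
$$\mathbb E[\Sigma\mid\bar\Sigma]=\frac{\nu I+n\bar\Sigma}{\nu+n-q-1},\qquad \mathbb E[\Sigma^{-1}\mid\bar\Sigma]=(\nu+n)(\nu I+n\bar\Sigma)^{-1}.$$
The first identity yields the known linear form $\delta(l)=(\gamma+\beta l)/(\beta+\gamma-\beta\gamma)$; see [19]. The second gives $\mathbb E(\nu I+n\bar\Sigma)^{-1}=I/(\nu+n)$. Hence
$$v(\gamma,H)=\frac{\beta+\gamma}{\beta+\gamma-\beta\gamma}.\tag{12}$$

**Table 1.** Limiting risks for $\beta=0.8$ under Assumption 3, computed from (12).

| $km/n$ | 0 | 0.2 | 0.8 | 2 | 10 | $\infty$ |
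|---|---|---|---|---|---|---|
| Known covariance | 1 | 1 | 1 | 1 | 1 | 1 |
| Best feasible estimator | 1 | 1.19 | 1.67 | 2.33 | 3.86 | 5 |
| Composite likelihood, true support | 5 | 5 | 5 | 5 | 5 | 5 |

As $\beta\uparrow1$, the composite likelihood risk $1/(1-\beta)$ diverges, while (12) stays below $1+\gamma$. Ignoring cross-platform correlation can therefore cost an arbitrarily large factor, even when responses outnumber objects.

## 5. Conclusions and Discussion

We have shown that multi-platform regression with an unknown covariance reduces, to first order, to learning GLS weights from pure noise. The reduction needs no condition on the designs and no consistent covariance estimator. It identifies when the composite likelihood is optimal and how much it loses otherwise.

The results have several limits. The errors are Gaussian, and Assumption 1 excludes a common factor whose eigenvalue grows with $q$. Assumption 2 excludes a fixed number of responses with a growing $p/s$. The general algorithm takes exponential time, and we prove polynomial-time attainment only in the known-support case of Theorem 3. Finally, our remainder in (6) decays only as a power of $1/\log(1/\theta)$, and we do not know its true order.

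## Appendix A. Theoretical Proofs

We record four elementary facts and prove Lemmas A1–A4 before the theorems. Throughout, $\theta$ is sufficiently small, and $C$ denotes constants depending only on $\kappa$. Sample covariances are uncentered.

Let $G'=(V_a^\top V_c)$ be a block Gram matrix with the same block sizes as $G$, whose diagonal blocks have eigenvalues in $[1/2,3/2]$. Then $z^\top(G'\circ W)z=\operatorname{tr}(ZWZ^\top)$, where $Z$ has columns $V_az_a$. So $G'\circ W$, its inverse and $G'\circ(W\Sigma W)$ have operator norms at most $C$ for $W\in\mathcal W$ and $\Sigma\in\mathcal K$. Also, $\|A\circ W\|_F\le\max_{a,c}\|A_{ac}\|_F\|W\|_F$ for any block matrix $A$. The Cauchy–Schwarz inequality now gives the first two facts.

**(F1)** The functions $r_S$ and $r_S^*$ are $C$-Lipschitz for $\|\cdot\|_\circ$ in each argument. So is inversion on $\mathcal K$ and on $\mathcal W$.

**(F2)** Replacing $G$ by $G'$ changes (3) by at most $Cs^{-1/2}\max_{a,c}\|G_{ac}-G'_{ac}\|_F$.

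**(F3)** We have $r_S(W,\Sigma)=q^{-1}\operatorname{tr}(K_W\Sigma)$ with $0\preceq K_W\preceq\kappa^2I$. Indeed, (3) is linear in $\Sigma$, and its value at $uu^\top$ lies in $[0,\kappa^2\|u\|^2/q]$.

For a prior $\pi$ on $\mathcal K$, let $\Sigma\sim\pi$, and let $x_1,x_2,\dots$ be independent $N(0,\Sigma)$ given $\Sigma$. Put
$$\Delta_N=\mathbb E[\Sigma\mid x_1,\dots,x_N],\qquad \Omega_N=\mathbb E[\Sigma^{-1}\mid x_1,\dots,x_N].$$
For a random vector $z\in\mathbb R^q$, write $[\![z]\!]^2=q^{-1}\mathbb E\|z\|^2$. Linearity in $\Sigma$ and (4) give the last fact.

**(F4)** Among rules of size $N$, the minimum of $\int\rho_S\,d\pi$ is $\mathbb E\,r_S^*(\Delta_N)$, attained by $\Delta_N^{-1}$. This value is nonincreasing in $N$.

**Lemma A1.** *Let $n\le N\le2n$, and pad the designs with zeros to $N$ rows. There is an $N\times N$ orthogonal matrix whose $\lfloor N/b\rfloor$ consecutive blocks $O_t$ of $b$ rows satisfy*
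$$\big|(N/b)\|O_tu\|^2-\|u\|^2\big|\le\varepsilon\|u\|^2\tag{A1}$$
*for all $u$ in the column space of $(X_{i,S},X_{i',T})$, for all $i,i',S,T$.*

**Proof of Lemma A1.** Take a Haar matrix. For a fixed $u$ and $t$, (A1) with $\varepsilon/2$ in place of $\varepsilon$ fails with probability at most $2e^{-\varepsilon^2b/C}$ [20]. It suffices to check a $1/4$-net of the unit sphere of each subspace, with at most $9^{2s}$ points. The logarithm of the number of events is at most $Cn\theta+\log(2/\theta)$. Since $n\theta\ge1$, this is negligible relative to $\varepsilon^2b\ge n\theta^{2/3}$. A union bound finishes the proof. □

**Lemma A2.** *Let $E'$ and $E''$ be independent matrices of error vectors, where $E''$ has $b$ rows. Let $\Pi'$ and $\Pi''$ be orthogonal projections on the corresponding matrix spaces, with kernels of dimension at most $d=2nsq/b$. Consider a loss*
$$\ell(\alpha,\Sigma)=\ell_0(\alpha)+q^{-1}\operatorname{tr}(K_\alpha\Sigma),\qquad |\ell_0(\alpha)|\le C,\quad\|K_\alpha\|\le C.$$
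*Given at most $n$ decision rules $\hat\alpha_h$ based on $E'$, there is a rule $\tilde\alpha$ based on $(\Pi'E',\Pi''E'')$ such that, uniformly in $\Sigma\in\mathcal K$,*
$$\mathbb E\,\ell(\tilde\alpha,\Sigma)\le\min_h\mathbb E\,\ell(\hat\alpha_h,\Sigma)+o(1).$$

**Proof of Lemma A2.** Put $d'=(dbq)^{1/2}\ge\sqrt n$. Since $d/(bq)\le2\theta^{1/3}$, we have $d=o(d')$ and $d'=o(bq)$. Let $\Gamma=(2e\kappa)^{d'/2}$ and $J=\lceil d'\Gamma\rceil$.

Draw $Z_1,\dots,Z_J$ independently from $N(0,2\kappa I)$ on $\ker\Pi'$. Apply every rule to every completed matrix $\Pi'E'+Z_j$. This gives a list of at most $nJ\le e^{Cd'}$ decisions. With $\tilde E=\Pi''E''$, let $\tilde\alpha$ minimize $\ell(\alpha,\tilde E^\top\tilde E/b)$ over the list.

Given $\Pi'E'$, the missing component $E'-\Pi'E'$ has a law $N(z,V)$ on $\ker\Pi'$, with $I\preceq V\preceq\kappa I$ and $\mathbb E\|z\|^2\le\kappa d$. The ratio of its density to that of $Z_j$ is at most $(2\kappa)^{d/2}\exp\{\|z\|^2/(2\kappa)\}$. By Markov's inequality, this is at most $\Gamma$ with probability at least $1-d/d'$.

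On that event, rejection sampling accepts some $Z_j$ with probability at least $1-e^{-d'}$, and the first accepted draw has law $N(z,V)$. This sampling is used only in the analysis. It couples the construction with a copy of $E'$ that equals one of the completed matrices with probability $1-o(1)$. Since the loss is bounded,
$$\mathbb E\min_{\alpha\text{ in the list}}\ell(\alpha,\Sigma)\le\min_h\mathbb E\,\ell(\hat\alpha_h,\Sigma)+o(1).$$

It remains to bound the validation error. Let $\bar\Sigma$ be the sample covariance of $N$ error vectors, and take $J'$ fixed matrices $K$ with $\|K\|\le C$. Bernstein's inequality for Gaussian quadratic forms gives
$$\mathbb E\max_K\big|q^{-1}\operatorname{tr}K(\bar\Sigma-\Sigma)\big|\le C(\sqrt u+u),\qquad u=\frac{\log(2J')}{Nq}.\tag{A2}$$
The list is independent of $E''$, so this applies with $N=b$ and $u=o(1)$. Replacing $E''$ by $\tilde E$ changes every validation loss by at most $C(bq)^{-1}\|E''\|_F\|E''-\tilde E\|_F$. The mean of this bound is at most $C\{d/(bq)\}^{1/2}=o(1)$. □

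The next lemma is the main step. It says that if a second observation hardly changes the score of the first, then that score is nearly linear. Its first part adapts the Hermite argument of Brown, as used by Barron [21].

**Lemma A3.** *Let $\pi$ be any prior on $\mathcal K$, and let $x,y$ be independent $N(0,\Sigma)$ given $\Sigma\sim\pi$. Put*
$$\psi(x)=\mathbb E[\Sigma^{-1}\mid x]\,x,\qquad \xi=\mathbb E[\Sigma^{-1}\mid x,y]\,x.$$
*If $[\![\xi-\psi(x)]\!]\le\eta$ with $0<\eta\le1/2$, then*
$$[\![\xi-\mathbb E[\Sigma\mid y]^{-1}x]\!]^2\le C\{\log(1/\eta)\}^{-1/4}.$$

**Proof of Lemma A3.** *Linearity given $\Sigma$.* Let $z=(x+y)/\sqrt2$ and $z'=(x-y)/\sqrt2$. The triple $(\Sigma,z,z')$ has the law of $(\Sigma,x,y)$, and the two pairs generate the same $\sigma$-field. Thus the single matrix $\mathbb E[\Sigma^{-1}\mid x,y]$ maps $x,y,z$ to within $\eta$ of $\psi(x),\psi(y),\psi(z)$ in the norm $[\![\cdot]\!]$. It follows that
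$$[\![\psi(z)-\{\psi(x)+\psi(y)\}/\sqrt2]\!]\le(1+\sqrt2)\eta.$$
Take the conditional expectation given $(\Sigma,z)$, and expand $\psi$ in the Hermite polynomials of $N(0,\Sigma)$. The component of degree $j$ appears with the factor $1-2^{(1-j)/2}$. This factor is at least $1/2$ for $j\ge3$, and $\psi$ is odd. Writing $Ax$, with $A=A_\Sigma$, for the component of degree one, we obtain
$$[\![\psi(x)-Ax]\!]\le5\eta.\tag{A3}$$
Gaussian integration by parts gives $A=\mathbb E[\nabla\psi(x)\mid\Sigma]$, where
$$\nabla\psi(x)=\mathbb E[\Sigma^{-1}\mid x]-\operatorname{Cov}(\Sigma^{-1}x\mid x).$$
Hence $A$ is symmetric and $A\preceq I$. Since $\|\psi(x)\|\le\|x\|$, we also have $\|A\|_\circ^2\le\kappa$.

*One observation nearly determines $A$.* Let $\Sigma'$ be a conditionally independent copy of $\Sigma$ given $y$. Put $A'=A_{\Sigma'}$ and $Z=A-A'$. By (A3), $[\![Zy]\!]\le10\eta$.

Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density and $\bar\phi=\int\phi_\Sigma\,d\pi$. Relative to the product of $\pi$, $\pi$ and Lebesgue measure, $(\Sigma,\Sigma',y)$ has density $\phi_\Sigma\phi_{\Sigma'}/\bar\phi$. Compare it with the density $\tilde\phi$ of $N(0,(I+Z^2/\eta^2)^{-1})$. Nonnegativity of relative entropy gives
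$$0\le\mathbb E\log\frac{\phi_\Sigma(y)\phi_{\Sigma'}(y)}{\bar\phi(y)\tilde\phi(y)}.$$
Using $\phi_\Sigma\le(2\pi)^{-q/2}$ and $\bar\phi(y)\ge(2\pi\kappa)^{-q/2}e^{-\|y\|^2/2}$, we get
$$\mathbb E\log\det(I+Z^2/\eta^2)\le q\log\kappa+2\mathbb E\|y\|^2+\eta^{-2}\mathbb E\|Zy\|^2\le Cq.$$
So the expected fraction of eigenvalues of $Z$ with modulus above $\sqrt\eta$ is at most $C/\log(1/\eta)$. Since $\|Z\|_\circ\le C$, the Cauchy–Schwarz inequality gives $q^{-1}\mathbb E\|Z\|_*\le C\{\log(1/\eta)\}^{-1/2}$.

The positive part $A_+$ is the projection of $A$ onto the positive semidefinite cone, and $0\preceq A_+\preceq I$. The basic inequality for projections onto convex sets gives
$$\|A_+-A'_+\|_F^2\le\langle A_+-A'_+,Z\rangle\le\|Z\|_*.$$
Therefore $V=\mathbb E[A_+\mid y]$ satisfies
$$\mathbb E\|A_+-V\|_\circ^2\le C\{\log(1/\eta)\}^{-1/2}.\tag{A4}$$

*Conclusion.* Since $\xi=\mathbb E[\Sigma^{-1}x\mid x,y]$ and $[\![\xi-Ax]\!]\le6\eta$,
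$$[\![\xi-Vx]\!]^2=q^{-1}\mathbb E\langle\xi-Vx,(\Sigma^{-1}-V)x\rangle\le q^{-1}\mathbb E\operatorname{tr}[(A-V)(I-V\Sigma)]+C\eta.$$
Replacing $V$ by $A_+$ changes the normalized trace by at most $C\|A_+-V\|_\circ$. After the replacement, the trace equals $\operatorname{tr}(A-A_+)\le0$, because $(A-A_+)A_+=0$. By (A4), $[\![\xi-Vx]\!]^2\le C\{\log(1/\eta)\}^{-1/4}$.

Finally, for any bounded symmetric matrix function $V$ of $y$,
$$\mathbb E\|\xi-Vx\|^2=\mathbb E\|\xi\|^2-2\mathbb E\operatorname{tr}V+\mathbb E\operatorname{tr}(V\,\mathbb E[\Sigma\mid y]\,V).$$
This is minimized by $V=\mathbb E[\Sigma\mid y]^{-1}$. □

Fix Lipschitz, eventually constant functions $f_1,f_2,\dots$ from $[0,\infty)$ to $[1,\kappa]$ that are uniformly dense among all such functions.

**Lemma A4.** *Let $\pi$ be the law of $QDQ^\top$ in Theorem 3, and let $N\to\infty$ with $q/N\to\gamma$. Let $\bar\Sigma$ be the sample covariance of $x_1,\dots,x_N$. Then the spectral distribution of $\Delta_N$ tends to $H_\gamma$ in probability, and*
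$$\inf_h\limsup_{N}\mathbb E\|\Delta_N-f_h(\bar\Sigma)\|_\circ^2=0.$$

**Proof of Lemma A4.** The posterior is invariant under conjugation by orthogonal matrices that commute with $\bar\Sigma$. Thus $\Delta_N$ is scalar on each eigenspace of $\bar\Sigma$. If $\gamma=\infty$, the null space has dimension $q-o(q)$, and $\operatorname{tr}\Delta_N=\operatorname{tr}D$. If $\gamma=0$, then $\mathbb E\|\Delta_N-\Sigma\|_\circ^2\le\mathbb E\|\bar\Sigma-\Sigma\|_\circ^2\to0$. In these two cases, the claims follow by approximating a constant and the truncation to $[1,\kappa]$, respectively.

Let $0<\gamma<\infty$, and allow $C$ to depend on $\gamma$. Write $(l_a,u_a)$ for the eigenpairs of $\bar\Sigma$, and put $\delta_a=u_a^\top\Delta_Nu_a$. We use Theorems 1.1 and 1.4 of [13], numbered as in the arXiv version. They state that, almost surely, the empirical law of the $l_a$ tends to $F$, and that for $\gamma\neq1$ and $x\ne0$,
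$$q^{-1}\sum_{l_a\le x}u_a^\top\Sigma u_a\longrightarrow\int_{(-\infty,x]}\delta\,dF.\tag{A5}$$
The law $F$ has no atom other than possibly $0$. Taking conditional expectations shows that (A5) holds in probability with $\delta_a$ in place of $u_a^\top\Sigma u_a$. We must rule out rapid oscillation of the $\delta_a$.

In the basis $(u_a)$, the posterior density relative to $\pi$ is proportional to $\exp\{-\frac N2\sum_al_a(\Sigma^{-1})_{aa}\}$. Under rotation in the $(a,c)$ plane, $\Sigma_{ac}$ has derivative $\Sigma_{cc}-\Sigma_{aa}$, and the log density has derivative $-N(l_a-l_c)(\Sigma^{-1})_{ac}$. Invariance of $\pi$ gives
$$\delta_c-\delta_a=N(l_a-l_c)\,\mathbb E[\Sigma_{ac}(\Sigma^{-1})_{ac}\mid\bar\Sigma].$$
Consequently,
$$\sum_{a,c:\,l_a\ne l_c}\frac{|\delta_a-\delta_c|}{|l_a-l_c|}\le\kappa Nq.\tag{A6}$$

Partition the line into dyadic bins of length $2^{-j}$, shifted by $1/3$ so that $0$ is never an endpoint. Let $T_j$ be the sum of $|\delta_a-\delta_c|$ over pairs with $l_a,l_c$ in a common bin. By (A6), $\sum_j2^jT_j\le2\kappa Nq$. For any fixed $J$, some $j\in(J,2J]$ therefore has $2^jT_j\le2\kappa Nq/J$.

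Replace each $\delta_a$ by the average over its bin at this level. The bins with at least $J^{-1/2}2^{-j}q$ indices contribute a total absolute change of at most $J^{1/2}2^jT_j/q\le CqJ^{-1/2}$. With probability tending to one, $\max_al_a\le C$, and then the other bins contain at most $CqJ^{-1/2}$ indices.

By (A5), the bin averages converge to the $F$-averages of $\delta$ on bins of positive mass, simultaneously for these finitely many levels. The resulting step functions tend to $\delta$ in $L^1(F)$ as $j\to\infty$. Letting $J\to\infty$, we obtain for every $h$
$$q^{-1}\sum_a|\delta_a-f_h(l_a)|\le\int|\delta-f_h|\,dF+o_P(1).$$
By (A5), $1\le\delta\le\kappa$ holds $F$-almost everywhere, so the integral can be made arbitrarily small. Both claims follow by boundedness. □

**Proof of Theorem 1(b).** First take $T=S$ in Step 2. The residuals then depend only on $E$, and the signed noise blocks have the same law as the unsigned ones. Also, $(g-2)b\ge n-4b\ge N_-$. By (F3) and Lemma A2,
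$$\mathbb E\,r_S(W_t,\Sigma)\le\rho+o(1),\qquad\rho:=\min_{\hat W\in\mathcal A_S}\rho_S(\hat W,\Sigma).$$

Let $Z_t\in L_S$ be the error of the GLS fit on block $t$. The weight $W_t$ is independent of $O_tE$. By (A1), the blocks $(n/b)U_a^\top O_t^\top O_tU_c$ are within $\varepsilon$ of $G_{ac}$ in operator norm. So (F2) gives
$$\mathbb E\|Z_t\|_F^2\le(n/b)\,sq\,\{\rho+o(1)\}.$$
Now reverse both the noise in block $t$ and its random sign. This preserves the joint law and all the weights. It reverses $Z_t$ and fixes the other errors. Hence $\mathbb E\langle Z_t,Z_{t'}\rangle=0$ for $t\neq t'$. Since $gb/n\to1$,
$$\mathbb E\|\hat M_S-M\|_F^2\le sq\{\rho+o(1)\}.$$

If $\Lambda=0$, we are done. Otherwise, put $\Phi=(n/b)^{1/2}O_0$. Let $\zeta$ be the largest absolute inner product of $\Phi E$ with the unit matrices proportional to the nonzero $\Phi(\hat M_T-\hat M_S)$. All candidates are independent of $O_0E$, so $\mathbb E\zeta^2\le C(n/b)\Lambda=o(sq)$.

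Put $u=\|\Phi(\hat M_{\hat T}-M)\|_F$ and $u'=\|\Phi(\hat M_S-M)\|_F$. The definition of $\hat T$ gives $u^2\le u'^2+2\zeta(u+u')$, and hence $u\le u'+2\zeta$. Applying (A1) to each column and taking second moments proves (7). □

**Proof of Theorem 1(a).** Fix $\hat B$ and $S$, and write $R(\Sigma)$ for (2). The first four steps prove that, uniformly over finitely supported priors $\pi$,
$$\int R\,d\pi\ge\mathbb E\,r_S^*(\Delta_{N_+})-o(1).\tag{A7}$$
We may assume that the left side is finite.

*Step 1: Choice of sample size.* We use a pigeonhole argument familiar from pinning lemmas [22]. Put $J_N=[\![\Omega_Nx_1]\!]^2$ and $\mu_N=\mathbb E\|\Delta_N-\Sigma\|_\circ^2$. Both sequences are bounded, and $\mu_N$ is nonincreasing. The sequence $J_N$ is nondecreasing, since $(\Omega_Nx_1)_{N\ge1}$ is a martingale. The number of multiples of $b$ in $[n,N_+]$ tends to infinity. One of them, written $N=gb$, therefore satisfies
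$$(J_N-J_{N-2b})+(\mu_{N-2b}-\mu_N)=o(1).\tag{A8}$$

Add $N-n$ objects with zero covariates, which the estimator may ignore. Rotate the $N$ rows as in Lemma A1, and split them into $g$ blocks. Keep the notation $Y=M+E$, $L_S$ and $U_a$ for this model, and let $P$ be the orthogonal projection onto $L_S$. By (A1), the part $U_{a,t}$ of $U_a$ in block $t$ satisfies
$$\|U_{a,t}\|_F^2\le2s/g.\tag{A9}$$

Let $e_j$ be the $j$th row of $E$, viewed as a column vector. Put $\Omega=\mathbb E[\Sigma^{-1}\mid E]$ and $\Delta=\mathbb E[\Sigma\mid E]$. Let $\Delta_{-j}$ be the posterior mean of $\Sigma$ without row $j$. Apply Lemma A3 conditionally on $N-2$ rows, with $x=e_j$ and with $y$ the remaining row. The squared quantity in its hypothesis has mean $J_N-J_{N-1}=o(1)$. Markov's inequality and boundedness give
$$[\![\Omega e_j-\Delta_{-j}^{-1}e_j]\!]=o(1).\tag{A10}$$

*Step 2: Weights computed from residuals.* Form signed residual blocks on $S$ as in Substep 2.1. For each $t$, apply Lemma A2 to the other blocks, with the rule $\Delta_{N-2b}$ and the loss $\|\alpha\|_\circ^2-2q^{-1}\operatorname{tr}(\alpha\Sigma)$. This gives $\tilde\Sigma_t\in\mathcal K$ with
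$$\mathbb E\|\tilde\Sigma_t-\Sigma\|_\circ^2\le\mu_{N-2b}+o(1).$$
If row $j$ lies in block $t$, then $\tilde\Sigma_t$ does not use that row. By Pythagoras' theorem,
$$\mathbb E\|\tilde\Sigma_t-\Delta_{-j}\|_\circ^2=\mathbb E\|\tilde\Sigma_t-\Sigma\|_\circ^2-\mu_{N-1}.$$
The same identity holds with $\Delta$ and $\mu_N$. By (A8) and (F1), the weights $W_t=\tilde\Sigma_t^{-1}$ satisfy, uniformly in $t$,
$$\mathbb E\|W_t-\Delta_{-j}^{-1}\|_\circ^2+\mathbb E\|W_t-\Delta^{-1}\|_\circ^2=o(1).\tag{A11}$$

Let $\mathsf W$ be the operator on $\mathbb R^{N\times q}$ that multiplies block $t$ on the right by $W_t$. Put $\mathsf A=(P\mathsf WP)^{-1}$ on $L_S$, so that $\|\mathsf A\|\le\kappa$. Both operators depend only on $(I-P)Y=(I-P)E$ and on auxiliary randomness.

Let $\mathsf W_0$ be right multiplication by $\Delta^{-1}$. By (A9), the squared Hilbert–Schmidt norm of $(\mathsf W-\mathsf W_0)P$ is at most $(2s/g)\sum_t\|W_t-\Delta^{-1}\|_F^2$. Its mean is $o(sq)$ by (A11). The operator $P\mathsf W_0P$ has matrix $G\circ\Delta^{-1}$, so
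$$\mathbb E\operatorname{tr}\mathsf A=sq\{\mathbb E\,r_S^*(\Delta)+o(1)\}.\tag{A12}$$

*Step 3: Approximation of the score on $L_S$.* Put $\Xi=E\Omega-\mathsf WE$. Given $\Sigma$, a row $e_j$ in block $t$ is independent of $(W_t,\Delta_{-j})$. Thus (A10) and (A11) give $\sum_a\mathbb E\,\Xi_{ja}^2=o(q)$, uniformly in $j$.

We also have $\mathbb E\,\Xi_{ja}\Xi_{j'a}=0$ for $j\ne j'$. For rows in different blocks, reverse one of the blocks together with its random sign. This leaves $\Omega$ and all the weights unchanged. For rows in the same block $t$, reverse row $j$ alone, which leaves $\Omega$ and $W_t$ unchanged.

By exchangeability within block $t$, the value $\sigma_{at}^2=\mathbb E\,\Xi_{ja}^2$ is the same for all its rows. Hence, by (A9),
$$\mathbb E\|P\Xi\|_F^2=\sum_{a,t}\|U_{a,t}\|_F^2\,\sigma_{at}^2\le\frac{2s}{g}\sum_{t}\sum_a\sigma_{at}^2=o(sq).\tag{A13}$$

*Step 4: The information inequality.* We use the van Trees argument [23] with the data-dependent weight $\mathsf A$. Give $M$ the prior $N(0,\tau^2I)$ on $L_S$, independently of $\Sigma$, $E$ and the auxiliary randomness. We may assume that the fitted mean $\hat M$ lies in $L_S$, since projection reduces its loss.

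Given $Y$, $\Sigma$ and the auxiliary randomness, the log density of $M$ has gradient $T=P(E\Sigma^{-1})-M/\tau^2$. Under this conditioning, $\hat M$ and $\mathsf A$ are constant. Integration by parts gives
$$\mathbb E\langle\hat M-M,\mathsf AT\rangle=\mathbb E\operatorname{tr}\mathsf A.$$
Conditioning instead on $M$, $E$ and the auxiliary randomness, we may replace $T$ here by $\bar T=P(E\Omega)-M/\tau^2$. Now use $\|\hat M-M\|_F^2\ge2\langle\hat M-M,\mathsf A\bar T\rangle-\|\mathsf A\bar T\|_F^2$ and let $\tau\to\infty$. This gives
$$sq\int R\,d\pi\ge2\,\mathbb E\operatorname{tr}\mathsf A-\mathbb E\|\mathsf AP(E\Omega)\|_F^2.\tag{A14}$$

Since $E\Omega=\mathsf WE+\Xi$ and $\Omega=\mathbb E[\Sigma^{-1}\mid E]$,
$$\mathbb E\|\mathsf AP(E\Omega)\|_F^2=\mathbb E\langle P(E\Sigma^{-1}),\mathsf A^2P\mathsf WE\rangle+\mathbb E\langle P(E\Omega),\mathsf A^2P\Xi\rangle.$$
In the first term, integrate by parts in $PE$, holding $\Sigma$, $(I-P)E$ and the auxiliary randomness fixed. The result is $\mathbb E\operatorname{tr}(\mathsf A^2P\mathsf WP)=\mathbb E\operatorname{tr}\mathsf A$. The second term is $o(sq)$ by (A13), because
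$$\mathbb E\|P(E\Omega)\|_F^2\le\mathbb E\|P(E\Sigma^{-1})\|_F^2\le sq.$$
The right side of (A14) is therefore $\mathbb E\operatorname{tr}\mathsf A+o(sq)$. Together with (A12) and (F4), this proves (A7).

*Step 5: One rule for all covariance matrices.* For fixed dimensions, the functions $\rho_S(\hat W,\cdot)$ of rules of size $N_+$ form a convex set. They are equicontinuous on the compact set $\mathcal K$, by (F1) and the continuity of Gaussian laws in total variation. Partition $\mathcal K$ into finitely many cells on which each of them oscillates by at most $\theta$. Discard the cells on which $R\equiv\infty$. In each other cell, choose a point where $R$ is within $\theta$ of its infimum on the cell.

By (A7) and (F4), every prior on these points admits a rule with $\int(\rho_S-R)\,d\pi\le o(1)$. The finite-dimensional minimax theorem gives one rule with $\rho_S-R\le o(1)+\theta$ at all the points. That rule satisfies $\rho_S\le R+o(1)+3\theta$ on all of $\mathcal K$. □

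**Proof of Theorem 2.** (a) Project $\hat\Sigma$ onto $\mathcal K$ and invert it. By (F1), this rule has risk $r_S^*(\Sigma)+o(1)$, so Theorem 1(b) applies. Under the net condition, minimize $\|\alpha\|_\circ^2-2q^{-1}\operatorname{tr}(\alpha\bar\Sigma)$ over an $\eta$-net in $\mathcal K$. By (A2), the minimizer has $\mathbb E\|\hat\Sigma-\Sigma\|_\circ^2\le\eta^2+o(1)$. Letting $\eta\to0$ slowly gives (9).

(b) Theorem 1(a) gives a rule $\hat W$ with $\rho_S(\hat W,\Sigma)\le r_S^*(\Sigma)+o(1)$ on $\mathcal C$. Let $\operatorname{bd}(W)$ be the part of $W$ that is block diagonal by platform, and put $Z_W=W\operatorname{bd}(W)^{-1}$. By Assumption 3 and (F2), we may set the cross-platform blocks of $G$ to zero at a cost of $o(1)$. Thus
$$r_S(W,\Sigma)=q^{-1}\operatorname{tr}(Z_W^\top\Sigma Z_W)+o(1).\tag{A15}$$
Put $Z_*=Z_{\Sigma^{-1}}$. The matrix $\Sigma Z_*=\operatorname{bd}(\Sigma^{-1})^{-1}$ is block diagonal, while $\operatorname{bd}(Z_W-Z_*)=0$. It follows that
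$$r_S(W,\Sigma)-r_S^*(\Sigma)=\|\Sigma^{1/2}(Z_W-Z_*)\|_\circ^2+o(1).$$
Hence $\mathbb E\|Z_{\hat W}-Z_*\|_\circ^2\to0$ uniformly on $\mathcal C$.

Let $\bar\Sigma$ be the sample covariance of $\lceil\sqrt n\rceil$ further error vectors. Each of the $qm$ entries of the diagonal blocks of $\bar\Sigma Z_{\hat W}$ has conditional variance $O(n^{-1/2})$. So $\operatorname{bd}(\bar\Sigma Z_{\hat W})$ estimates $\operatorname{bd}(\Sigma^{-1})^{-1}$ consistently in mean square for $\|\cdot\|_\circ$. Project it onto $\mathcal K$, invert it, and multiply on the left by $Z_{\hat W}$. This consistently estimates $Z_*\operatorname{bd}(\Sigma^{-1})=\Sigma^{-1}$. Projecting onto $\mathcal W$ and inverting gives (9). □

**Proof of Theorem 3.** The law of $\Delta_N$ is invariant under orthogonal conjugation. By Lemma A4, its ordered eigenvalues approach those of $D_\gamma$ in normalized mean square for $N=N_\pm$. So (F1) gives
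$$\mathbb E\,r_S^*(\Delta_{N_\pm})=v_S+o(1),$$
uniformly in $S$. Part (a) now follows by averaging (6) and using (F4).

For (b), use the rules $f_h(\bar\Sigma)^{-1}$, $h\le n$, for every support. By (F1) and (F4), the average risk of rule $h$ is at most
$$\mathbb E\,r_S^*(\Delta_{N_-})+C\,\mathbb E\|f_h(\bar\Sigma)-\Delta_{N_-}\|_\circ.$$
Lemma A4 and Theorem 1(b) give the claimed bound.

Suppose that $S$ is known. The rotation can then be drawn at random and (A1) checked on $k^2$ subspaces. The random completion can also be omitted. Instead, form the list in Lemma A2 by applying the $n$ rules to $\bar\Sigma'$, the sample covariance of the corresponding residual rows. As in that lemma, $\mathbb E\|\bar\Sigma'-\bar\Sigma\|_*=o(q)$.

For fixed $h$, the function $u\mapsto f_h(u^2)$ is Lipschitz, so it is also Lipschitz on symmetric matrices for the Frobenius norm. The Powers–Størmer inequality [24], $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_*$ for $A,A'\succeq0$, then gives
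$$\mathbb E\|f_h(\bar\Sigma')-f_h(\bar\Sigma)\|_\circ^2\to0.$$
The validation argument and the rest of the proof are unchanged. The resulting algorithm uses polynomially many least squares fits and eigendecompositions.

For (c), put $W=QD_\gamma^{-1}Q^\top$. By (A15), $v_S=q^{-1}\mathbb E\operatorname{tr}\operatorname{bd}(W)^{-1}+o(1)$. The matrix $W$ has mean $q^{-1}\operatorname{tr}(D_\gamma^{-1})I$, and each entry has variance $O(1/q)$. Therefore
$$\mathbb E\|\operatorname{bd}(W)-q^{-1}\operatorname{tr}(D_\gamma^{-1})I\|_\circ^2=O(m/q)\to0.$$
Since inversion is Lipschitz on $\mathcal W$, this proves (11). □
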